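\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Optimal Regret of Adaptive LQ Control\\ under Non-smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret of order $\sqrt T$ is widely regarded as optimal for a linear-quadratic system whose transition and input matrices are unknown. The lower bounds behind this view assume smooth noise, whereas finite time stabilization is possible even when the noise has no density. We show how the optimal regret depends on the noise law, for exactly observed systems with i.i.d.\ sub-Weibull noise of full rank covariance.

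Let $\omega(\epsilon)$ measure how far the noise law can be shifted while staying within squared Hellinger distance $\epsilon$ of itself. Suppose that the law is known, and that the system lies in a known compact set of stabilizable systems with nonempty interior. For every log-concave law, the minimax regret has exact order $\sum_{t\le T}\omega(1/t)$. This is $\log T$ for uniform noise, and $T^{1-1/\alpha}$ for centered Weibull noise of shape $1<\alpha<2$. The formula holds within a logarithmic factor for every density that is H\"older in $L^1$. For an arbitrary law, the order is $\sqrt T$ if and only if the Fisher information is finite in some direction. Finally, once the system is localized to a small ball, a single policy that does not know the law is optimal within $\log^2T$ for noise with independent log-concave components. It has bounded regret whenever the noise has an atom.
\end{abstract}

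\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the cost of learning to regulate the linear system
\begin{equation}\label{system}
x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\qquad t=0,1,\dots
\end{equation}
The state $x(t)\in\R^p$ is observed exactly, the input is $u(t)\in\R^r$, and the noise vectors are independent with common law $\mu$. Neither $A_0$ nor $B_0$ is known. The operating cost is quadratic, so this is a Linear-Quadratic (LQ) problem. The regret of a policy is its excess expected cost over $T$ steps, relative to an operator who knows the dynamics.

Faradonbeh, Tewari and Michailidis \cite{source} divide the task into a finite stabilization stage and a subsequent regulation stage. For the first stage, they apply a few random linear feedbacks, identify each closed-loop matrix, and intersect the resulting confidence sets. Their noise model is unusually broad. It asks for a Weibull-type tail bound and a full rank covariance, and it explicitly admits discrete laws. We ask what the second stage costs for such noise.

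The accepted answer is $\sqrt T$. Up to logarithms, this rate is attained by optimism \cite{abbasi}, by randomized estimates \cite{regulators}, and by input perturbation \cite{mania,simchowitz}, under various tail conditions. Matching lower bounds hold for Gaussian noise \cite{simchowitz,cassel,ziemann}. Faster rates are known when the dynamics are partly known, structured or degenerate \cite{cassel,liu,vignola}. In estimation, on the other hand, singularities of the noise have long been known to improve on the square-root rate \cite{ibragimov}. For linear systems with suitable bounded noise, set-membership identification converges at rate about $1/T$ \cite{li,zeng}. We know of no earlier work that determines the optimal regret in terms of the noise law.

Our answer uses the Hellinger modulus $\omega$ of $\mu$ (Definition \ref{def:modulus}), a variant of the modulus of Donoho and Liu \cite{donoho}. Roughly, $n$ observations determine a closed-loop matrix to accuracy $\omega(1/n)$. Perturbing the feedback by $\sigma$ then determines $[A_0,B_0]$ to accuracy $\omega(1/n)/\sigma$. The loss per step is $\sigma^2+\omega(1/n)^2/\sigma^2$, which suggests the regret
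\begin{equation}\label{W}
W(T)=\sum_{t=1}^T\omega(1/t).
\end{equation}

Theorem \ref{thm:main} treats a known law and any compact set of stabilizable systems with nonempty interior. No stabilizer is given. The minimax regret has exact order $W(T)$ for every log-concave law, and is within a factor $\log T$ of $W(T)$ for every $L^1$-H\"older density. For any law in our noise class, with or without a density, the order is $\sqrt T$ precisely when the Fisher information is finite in some direction. For instance, truncating Gaussian noise to a ball of any fixed radius changes the order from $\sqrt T$ to $\log T$. Corollary \ref{cor:unknown} treats an unknown law, when the system has been localized to a small ball as in \cite{source}.

Three difficulties have to be overcome:
\begin{enumerate}
\item The regressors are states of the system, and the distance between $\mu$ and its shift need not increase with the shift. A Fourier argument shows that the states nevertheless detect every relevant shift.
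\item A two-point lower bound sees only one time scale, and gives only a constant for uniform noise. We obtain the whole sum \eqref{W} by using one prior for all times, together with Hardy's inequality.
\item If $\mu$ is unknown, then so is the correct amount of exploration. We tune it with confidence sets that are valid for every law.
\end{enumerate}

Section \ref{sec:form} sets up the problem, and Section \ref{sec:id} develops the closed-loop estimators. Section \ref{sec:alg} presents the regulation algorithm. Section \ref{sec:opt} proves the lower bounds and the main theorem.

\subsection{Notation}
We write $A'$ for the transpose, and $\|\cdot\|$ for the Euclidean norm and its operator norm. For $\theta=[A,B]$ and $L\in\R^{r\times p}$, put $\theta[L]=A+BL$. The Hellinger distance is given by $H^2(P,\tilde P)=1-\int(dP\,d\tilde P)^{1/2}$, and the integral is called the affinity. The total variation distance satisfies $H^2\le\TV\le\sqrt2H$.

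The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Positive constants $c,C$ may change from line to line. They may depend on $\mu$, the parameter set, the cost matrices and a bound on the initial state. They never depend on time, on the true parameter or on the policy.

\section{Problem Formulation}\label{sec:form}
The following assumption holds throughout. It is the noise model of \cite{source}, restricted to identically distributed noise.
\begin{assum}[Noise]\label{noise}
The vectors $w(t)$ are i.i.d.\ with law $\mu$, mean zero and covariance $\Sigma\succ0$. For some $b_1,b_2,\alpha>0$ and all $y>0$, we have $\PP(\|w(t)\|>y)\le b_1\exp(-y^\alpha/b_2)$.
\end{assum}
The tail bound is used only through the finiteness of all moments.

Fix cost matrices $Q,R\succ0$. A parameter $\theta=[A,B]$ is \emph{stabilizable} if some $\theta[L]$ has spectral radius below one. In that case the Riccati equation has a unique positive semidefinite solution $K=K(\theta)$, and the optimal feedback $L=L(\theta)$ makes $D=\theta[L]$ stable \cite[Proposition 1]{source}. These matrices satisfy
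\begin{equation}\label{riccati}
K=Q+L'RL+D'KD,\qquad RL+B'KD=0 .
\end{equation}

A policy $\pi$ chooses $u(t)$ from the observed history and an independent random seed. Its regret under $\theta$ is
\begin{align}
\Reg_T(\pi,\theta)&=\E_\theta\Big[\sum_{t<T}\big(x(t)'Qx(t)+u(t)'Ru(t)\big)+x(T)'Kx(T)\Big]-x(0)'Kx(0)-T\,\tr(K\Sigma)\notag\\
&=\E_\theta\sum_{t<T}\big(u(t)-Lx(t)\big)'(R+B'KB)\big(u(t)-Lx(t)\big).\label{regret}
\end{align}
The second line follows by completing the square at each step. For a compact set $\Theta$ of stabilizable parameters, the \emph{minimax regret} is
\[
\Reg^\star(T)=\inf_\pi\sup_{\theta\in\Theta}\Reg_T(\pi,\theta),
\]
where $\pi$ may depend on $\mu$, $\Theta$ and $T$.

\begin{remark}\label{rem:terminal}
Omitting the terms $x(T)'Kx(T)$ and $x(0)'Kx(0)$ gives another common definition $\tilde\Reg_T$. Appendix \ref{app:aux} shows that $\frac12\Reg_{\lfloor T/2\rfloor}-C\le\tilde\Reg_T\le\Reg_T+C$. Our bounds therefore hold for it too, up to additive constants.
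\end{remark}

\begin{deff}[Stabilizing ball]\label{def:ball}
Let $\Theta$ be a closed ball of stabilizable parameters, with center $\theta_*$ and radius $\epsilon_0\in(0,1]$. It is a stabilizing ball if there are a norm on $\R^p$ and $\rho\in(0,1)$ with the following property. For all $\theta,\tilde\theta\in\Theta$ and $\|G\|\le\epsilon_0$, the matrix $\theta[L(\tilde\theta)+G]$ belongs to the set $\D$ of matrices whose induced norm is at most $\rho$.
\end{deff}

\begin{lem}\label{lem:ball}
The maps $K(\cdot)$ and $L(\cdot)$ are smooth on the open set of stabilizable parameters. Every sufficiently small ball around a stabilizable $\theta_*$ is a stabilizing ball.
\end{lem}
\begin{proof}[\bf Proof of Lemma \ref{lem:ball}]
The linearization of the Riccati equation in $K$ is $X\mapsto X-D'XD$. It is invertible because $D$ is stable, so the implicit function theorem gives smoothness. By \eqref{riccati}, $\theta_*[L(\theta_*)]$ is a strict contraction for the norm $(x'K(\theta_*)x)^{1/2}$. The second claim follows by continuity.
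\end{proof}

Localizing $\theta_0=[A_0,B_0]$ to a small ball is the purpose of the algorithm in \cite{source}. As long as the closed-loop matrices lie in $\D$, however they are switched, we have
\begin{equation}\label{moments}
\|x(t)\|\lesssim\rho^{t-s}\|x(s)\|+\sum_{s<j\le t}\rho^{t-j}\|w(j)\|,\qquad s\le t .
\end{equation}
In particular, every moment of $x(t)$ is then bounded uniformly in $t$.

\section{Closed-loop Identification}\label{sec:id}
In this section we observe $x(0),\dots,x(n)$, $n\ge2$, where $x(t+1)=Dx(t)+w(t+1)$ and $D\in\D$. The pair $(D,x(0))$ may be random, but it is independent of the subsequent noise. Each moment of $x(0)$ is bounded by a constant.

Let $h(v)$ be the Hellinger distance between $\mu$ and its shift by $v\in\R^p$. The function $h$ is even and subadditive. For a matrix $\Delta$ with $p$ rows, put $\bar h(\Delta)=\sup_{\|z\|\le1}h(\Delta z)$. For a vector, this reads $\bar h(v)=\sup_{|\lambda|\le1}h(\lambda v)$.

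\begin{deff}[Hellinger modulus]\label{def:modulus}
For $\epsilon\ge0$, let $\omega(\epsilon)=\sup\{\|v\|:\ \|v\|\le1,\ \bar h^2(v)\le\epsilon\}$.
\end{deff}

Note that $\omega(1)=1$, so $W(T)\ge1$. We use three elementary inequalities:
\begin{gather}
h^2(\Delta z)\le2(1+\|z\|^2)\,\bar h^2(\Delta),\label{shift}\\
\min(1,\|\Delta\|)\le\omega\big(\bar h^2(\Delta)\big),\label{invert}\\
\textstyle\sum_{t\le T}\omega(m/t)\le2mW(T),\qquad m=1,2,\dots\label{rescale}
\end{gather}
For \eqref{shift}, split $z$ into $\lceil\|z\|\rceil$ equal parts. For \eqref{invert}, apply $\Delta$ to a multiple of its top singular vector. For \eqref{rescale}, use $m/t\le1/\lfloor t/m\rfloor$ when $t\ge m$.

\begin{deff}[H\"older laws and decay order]\label{def:decay}
Let $\mu$ have a density $f$. It is H\"older if $h^2(v)\lesssim\|v\|^s$ for some $s>0$. Equivalently, translation of $f$ is H\"older continuous in $L^1$. It has decay order $s>0$ if
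\begin{equation}\label{decay}
\bar h^2(\lambda v)\lesssim\lambda^s\,\bar h^2(v)\qquad\text{for }\|v\|\le1,\ 0\le\lambda\le1 .
\end{equation}
\end{deff}
A law with a decay order is H\"older. Since $\bar h$ is monotone along rays, \eqref{decay} extends to any bounded set of vectors or matrices.

\begin{prop}\label{prop:logconcave}
A log-concave law has decay order $1$, and satisfies $\bar h(v)=h(v)$.
\end{prop}
\begin{proof}[\bf Proof of Proposition \ref{prop:logconcave}]
Marginals of log-concave functions are log-concave \cite{prekopa}. Hence $1-h^2(v)=\int\sqrt{f(y)f(y-v)}\,dy$ is log-concave. So $\psi=-\log(1-h^2)$ is convex and even with $\psi(0)=0$, and $h$ is monotone along rays. Choose $v_0\in(0,1]$ such that $h^2\le1/2$ on the ball of radius $v_0$. For $\|v\|\le1$ and $\lambda\le v_0$,
\[
h^2(\lambda v)\le(\lambda/v_0)\,\psi(v_0v)\le(2\lambda/v_0)\,h^2(v).
\]
For $v_0<\lambda\le1$, the same bound follows from monotonicity.
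\end{proof}

The next lemma is a form of a classical bound \cite[Chapter V]{jacod}. It is proved in Appendix \ref{app:aux}.

\begin{lem}[Distance between trajectories]\label{lem:tv}
Let $P,\tilde P$ be laws of a trajectory up to time $n$, with the same law for the initial data, including any random seed. Suppose that under each of them, $x(t+1)$ given the past follows a shift of $\mu$. If the two shifts differ by a function $v(t)$ of the past, then
\[
\TV(P,\tilde P)\le4\Big(\E_P\sum_{t<n}h^2(v(t))\Big)^{1/3}.
\]
\end{lem}

\begin{lem}[Averaging]\label{lem:average}
If $\mu$ has a density, then $\E\,h^2(\Delta(a+w))\ge c\,\bar h^2(\Delta)$ for all $a\in\R^p$ and $\Delta\in\R^{p\times p}$, where $w\sim\mu$.
\end{lem}
\begin{proof}[\bf Proof of Lemma \ref{lem:average}]
Plancherel's theorem, applied to $\sqrt f$, gives a probability measure $m$ with $h^2(v)=\int(1-\cos\xi'v)\,m(d\xi)$. The characteristic function $\chi$ of $\mu$ satisfies $1-|\chi(\zeta)|\ge c\min(1,\|\zeta\|^2)$. Near the origin this holds because $\Sigma\succ0$. Elsewhere it holds because $|\chi|<1$ and $\chi$ vanishes at infinity. Therefore, for $\|z\|\le1$,
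\[
\E\,h^2(\Delta(a+w))\ge\int\big(1-|\chi(\Delta'\xi)|\big)\,m(d\xi)\ge\frac c2\int(1-\cos\xi'\Delta z)\,m(d\xi)=\frac c2\,h^2(\Delta z).\qedhere
\]
\end{proof}

Suppose first that the density $f$ is known, and write $\mathcal L(E)=\prod_{t<n}f(x(t+1)-Ex(t))$. Let $\Pi$ be the probability measure with density proportional to $\mathcal L^{1/2}$ on the set of matrices within distance one of $\D$. If the normalizing constant is zero or infinite, let $\Pi$ be the point mass at $0$. The estimate $\hat D_n$ is the mean of $\Pi$. Its analysis follows the method of \cite{ibragimov} for Bayes estimators.

\begin{thm}[Identification with a known density]\label{thm:known}
If $\mu$ is H\"older, then $\E\|\hat D_n-D\|^2\lesssim\omega(C\log n/n)^2+n^{-4}$. If $\mu$ has a decay order, then $\E\|\hat D_n-D\|^2\lesssim\omega(1/n)^2$.
\end{thm}
\begin{proof}[\bf Proof of Theorem \ref{thm:known}]
Regard $\Pi$ as a law for $\Delta=E-D$. Its domain contains the unit ball, and lies in a ball $\mathcal B$ of constant radius. Put $Z(\Delta)=\mathcal L(D+\Delta)/\mathcal L(D)$ and $\Phi(\Delta)=n\bar h^2(\Delta)$.

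Given $D$ and the past up to $x(t)=x$, the product of the next two factors of $Z^{1/2}$ has expectation
\[
\int\sqrt{f(y-Dx)f(y-Ex)}\,\big(1-h^2(\Delta y)\big)\,dy\le\big(1-\E\,h^2(\Delta(Dx+w))\big)^{1/2},
\]
by the Cauchy--Schwarz inequality. Lemma \ref{lem:average}, applied $\lfloor n/2\rfloor$ times, gives
\begin{equation}\label{affinity}
\E\,Z(\Delta)^{1/2}\le e^{-c\Phi(\Delta)} .
\end{equation}

For $0<y\le1$, let $\mathcal B_y=\{\Delta:\|\Delta\|\le1,\ \Phi(\Delta)\le y\}$. The probability that $Z(\Delta)<1/2$ is at most twice the total variation distance between the two trajectory laws. For $\Delta\in\mathcal B_y$, this is at most $Cy^{1/3}$ by Lemma \ref{lem:tv}, \eqref{moments} and \eqref{shift}. By Fubini's theorem and Markov's inequality, $Z\ge1/2$ on half of $\mathcal B_y$, except with probability $Cy^{1/3}$. In that case $\int Z^{1/2}d\Delta\ge\vol(\mathcal B_y)/3$. Together with \eqref{affinity}, this gives
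\begin{equation}\label{posterior}
\E\,\Pi(\Phi>M)\lesssim y^{1/3}+\frac1{\vol(\mathcal B_y)}\int_{\mathcal B\cap\{\Phi>M\}}e^{-c\Phi(\Delta)}\,d\Delta .
\end{equation}

If $\mu$ is H\"older, take $y=n^{-12}$, so that $\vol(\mathcal B_y)\gtrsim n^{-13p^2/s}$. With $M=C\log n$ and $C$ large, \eqref{posterior} is $O(n^{-4})$. The first claim follows from \eqref{invert} and $\|\hat D_n-D\|^2\le\int\|\Delta\|^2d\Pi$.

Now let $\mu$ have decay order $s$, and let $M\ge1$. By \eqref{decay}, multiplication by $c(y/M)^{1/s}$ maps $\mathcal B\cap\{\Phi\le M\}$ into $\mathcal B_y$. So this set has volume at most $C(M/y)^{p^2/s}\vol(\mathcal B_y)$. Summing over the layers $M+j<\Phi\le M+j+1$ bounds the last term of \eqref{posterior} by $Cy^{-p^2/s}e^{-cM/2}$. Taking $y=e^{-c_1M}$ with $c_1$ small yields $\E\,\Pi(\Phi>M)\lesssim e^{-c_2M}$. The same inclusion with $y=1$, and \eqref{invert}, show that $\|\Delta\|\lesssim(1+\Phi(\Delta))^{1/s}\omega(1/n)$ on $\mathcal B$. Integrating the square proves the second claim.
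\end{proof}

For a law that may have no density, we use Huber's variational form of the Fisher information \cite{huber} in the direction $v$:
\[
\mathcal I(v)=\sup\big\{(\E\,v'\nabla\varphi(w))^2:\ \varphi\in C_c^\infty(\R^p),\ \E\,\varphi(w)^2\le1\big\}.
\]
For a smooth positive density, it equals $\int(v'\nabla f)^2/f$. The next result is proved in Appendix \ref{app:fisher} by a one-step correction of least squares. See \cite{stone} for the location problem.

\begin{prop}[Fisher information]\label{prop:fisher}
Let $\mu$ be known.
\begin{enumerate}
\item[(a)] Some estimator has $\E\|\hat D_n-D\|^2\lesssim1/n$.
\item[(b)] If $\mathcal I(v)=\infty$ for all $v\ne0$, then for each $\epsilon>0$ some estimator has $\E\|\hat D_n-D\|^2\lesssim(\epsilon/\sqrt n+C_\epsilon/n)^2$. The hidden constant does not depend on $\epsilon$.
\item[(c)] If $\mathcal I(v)<\infty$ for some $v\ne0$, then $\omega(1/n)\gtrsim n^{-1/2}$.
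\end{enumerate}
\end{prop}

We turn to an unknown law. At the true matrix, the distribution of the residual does not depend on where the state is. We test this with half-spaces.

\begin{deff}[Half-space modulus]
Let $d(v)=\sup_S|\sqrt{\mu(S)}-\sqrt{\mu(S+v)}|$, where $S$ ranges over the half-spaces of $\R^p$. Let $\varpi(\epsilon)=\sup\{\|v\|:\ \|v\|\le1,\ d^2(v)\le\epsilon\}$.
\end{deff}

Let $\mathcal U_n$ consist of the half-open dyadic cubes in $[-n,n]^p$ with side between $1/n$ and $1$. There are at most $2(2n^2)^p$ of them. For $U\in\mathcal U_n$, let $N_U$ count the times $t<n$ with $x(t)\in U$. Let $\nu_U^E$ be the empirical law of the residuals $x(t+1)-Ex(t)$ over these times. Put $\gamma=100p\log n$. The confidence set $\mathcal C_n$ consists of the matrices $E$ such that
\begin{equation}\label{test}
\Big|\sqrt{\nu^E_U(S)}-\sqrt{\nu^E_V(S)}\Big|\le\sqrt{\gamma/N_U}+\sqrt{\gamma/N_V}
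\end{equation}
for all half-spaces $S$ and all visited cubes $U,V\in\mathcal U_n$. This definition does not involve $\mu$.

\begin{thm}[Identification with an unknown law]\label{thm:unknown}
With probability at least $1-Cn^{-10}$, we have $D\in\mathcal C_n$, and every $E\in\mathcal C_n\cap\D$ satisfies $\|E-D\|\lesssim\varpi(C\log n/n)$.
\end{thm}
\begin{proof}[\bf Proof of Theorem \ref{thm:unknown}]
We may assume that $n$ is large. We use the relative deviation bounds of Vapnik and Chervonenkis \cite[Theorem 5.1]{boucheron}. For $m$ i.i.d.\ samples with empirical law $\nu$, and a class of sets with shatter function $\mathcal S$, they imply
\[
\sup_S\big|\sqrt{\nu(S)}-\sqrt{\mu(S)}\big|\le2\sqrt{\log(8\mathcal S(2m)/\delta)/m}
\]
with probability at least $1-\delta$. For half-spaces and balls together, $\mathcal S(2m)\le2(2m+1)^{p+1}$.

The noise vectors that follow successive visits to a fixed cube are i.i.d., if we append independent draws after the last visit. Take a union bound over the cubes and over $m\le n$. With probability at least $1-n^{-10}$,
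\begin{equation}\label{vc}
\Big|\sqrt{\nu_U^D(S)}-\sqrt{\mu(S)}\Big|\le\sqrt{\gamma/N_U}
\end{equation}
for all visited cubes and all half-spaces and balls $S$. Moreover, by \eqref{moments} and the finiteness of all moments, $\sum_{t<n}\|x(t)\|\le Cn$ except with probability $Cn^{-10}$. We work on these two events. Then \eqref{vc} gives $D\in\mathcal C_n$.

Next we find well separated cubes that are visited often. Since $\Sigma\succ0$, the support of $\mu$ contains affinely independent points $a_0,\dots,a_p$. Put
\[
\kappa=\tfrac12\min_{\|z\|=1}\max_{i,j}z'(a_i-a_j)>0,
\]
and fix a small dyadic side $\eta$. Half of the states lie in a fixed ball, so some cube of side $\eta$ meeting that ball is visited at least $cn$ times. Let $x_*$ be its center. By \eqref{vc}, for each $j$, at least $cn$ of these visits are followed by noise within $\eta$ of $a_j$. The next state is then within $C\eta$ of $Dx_*+a_j$, with $C$ independent of $\eta$.

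For $\eta$ small enough, there are therefore cubes $U_j\in\mathcal U_n$ with $N_{U_j}\ge cn$, each contained in the ball of radius $\kappa/2$ around $Dx_*+a_j$. Consequently, for every $z\in\R^p$ there are $i,j$ such that $z'(x-\tilde x)\ge\kappa\|z\|$ for all $x\in U_i$ and $\tilde x\in U_j$.

Let $E\in\mathcal C_n\cap\D$ and $\Delta=D-E$, so the residuals are $w(t+1)+\Delta x(t)$. Fix a unit vector $e$, and put $s=\kappa\|\Delta'e\|$. Taking $z=\Delta'e$ gives $i,j$ and a number $b$ such that $e'\Delta x\ge b+s$ on $U_i$, while $e'\Delta x\le b$ on $U_j$. Write $S_a=\{y:e'y\ge a\}$. For every $a$,
\[
\nu^E_{U_i}(S_{a+b+s})\ge\nu^D_{U_i}(S_a),\qquad\nu^E_{U_j}(S_{a+b+s})\le\nu^D_{U_j}(S_{a+s}).
\]
Now \eqref{test} and \eqref{vc} give $\sqrt{\mu(S_a)}-\sqrt{\mu(S_{a+s})}\le\sqrt{C\log n/n}$.

If $v=\kappa\Delta y$ with $\|y\|\le1$, then $|e'v|\le s$. Since $e$ and $a$ are arbitrary, $d^2(v)\le C\log n/n$. Hence $\min(1,\kappa\|\Delta\|)\le\varpi(C\log n/n)$, which suffices because $\D$ is bounded.
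\end{proof}

\section{Regulation Algorithm}\label{sec:alg}
Let $\Theta$ be a stabilizing ball containing $\theta_0$. As in \cite{source}, we recover $\theta_0$ from the closed-loop matrices of a few linear feedbacks. Here the feedbacks are close to each other, and their spread shrinks with time. Let $G_0=0$, and for $1\le i\le r$ let $G_i\in\R^{r\times p}$ have a one in position $(i,1)$ and zeros elsewhere.

Algorithm \ref{algo} has two versions. Version K is for a known law. It uses an estimator and numbers $e(n)\in(0,1]$ such that $\E\|\hat D_n-D\|^2\lesssim e(n)^2$. Version U uses no information about the law. Neither version uses the horizon.

\begin{algorithm}
\caption{\textbf{: Adaptive Regulation}}\label{algo}
\begin{algorithmic}
\State Let $\hat\theta_1=\theta_*$ and $\sigma_1=\epsilon_0$
\For{$k=1,2,\dots$}
\State In version K, set $\sigma_k=\epsilon_0\sqrt{e(2^k)}$
\For{$i=0,\dots,r$}
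\State Apply the feedback $L_i=L(\hat\theta_k)+\sigma_kG_i$ for $2^k$ steps
\State From these steps, compute the estimate $\hat D^{(i)}$ (version K) or the set $\mathcal C^{(i)}$ of \eqref{test} (version U)
\EndFor
\State In version K, let $\hat\theta_{k+1}$ minimize $\max_i\|\theta[L_i]-\hat D^{(i)}\|$ over $\theta\in\Theta$
\State In version U, let $\Omega_k=\{\theta\in\Theta:\theta[L_i]\in\mathcal C^{(i)}\text{ for all }i\}$, and
\State\qquad if $\Omega_k\ne\emptyset$ and $\operatorname{diam}\Omega_k\le\sigma_k/4$, pick $\hat\theta_{k+1}\in\Omega_k$ and set $\sigma_{k+1}=\sigma_k/4$
\State\qquad otherwise, keep $\hat\theta_{k+1}=\hat\theta_k$ and $\sigma_{k+1}=\sigma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

The sets $\Omega_k$ are semialgebraic in the data and the applied feedbacks, so the choices can be made measurably. All closed-loop matrices lie in $\D$. Thus \eqref{moments} holds, and Section \ref{sec:id} applies to each run of $2^k$ steps.

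The $i$-th column of $B$ is the first column of $(\theta[L_i]-\theta[L_0])/\sigma_k$, and $A=\theta[L_0]-BL_0$. Hence, for every $\theta$,
\begin{equation}\label{recover}
\|\theta-\theta_0\|\lesssim\sigma_k^{-1}\max_i\big\|\theta[L_i]-\theta_0[L_i]\big\| .
\end{equation}

Put $\delta_k^2=\sigma_k^2+\|\hat\theta_k-\theta_0\|^2\lesssim1$. During epoch $k$, we have $\|u(t)-L(\theta_0)x(t)\|\lesssim\delta_k\|x(t)\|$. Given the past and the state $x$ at the start of the epoch, \eqref{moments} bounds the expected sum of $\|x(t)\|^2$ over the epoch by $C(2^k+\|x\|^2)$. Also, $\|x\|^2\le2^k+2^{-k}\|x\|^4$. Since epoch $k\ge2$ starts no earlier than time $2^k$, \eqref{regret} gives
\begin{equation}\label{epochs}
\Reg_T\lesssim1+\sum_{k\ge1:\,2^k\le T}2^k\,\E\,\delta_k^2 .
\end{equation}

\begin{thm}[Regulation]\label{thm:upper}
Uniformly over $\theta_0$ in a stabilizing ball and over $T\ge2$, the following hold.
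\begin{enumerate}
\item[(a)] Version K has $\Reg_T\lesssim1+\sum_{k\ge1:\,2^k\le T}2^ke(2^k)$. With the estimator of Theorem \ref{thm:known}, it attains $\Reg_T\lesssim W(T)$ if $\mu$ has a decay order, and $\Reg_T\lesssim W(T)\log T$ if $\mu$ is H\"older.
\item[(b)] For every law satisfying Assumption \ref{noise}, version U has $\Reg_T\lesssim1+\sum_{t=2}^T\varpi(C\log t/t)$.
\end{enumerate}
\end{thm}
\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
(a) By \eqref{recover} and the choice of $\hat\theta_{k+1}$, we have $\E\|\hat\theta_{k+1}-\theta_0\|^2\lesssim e(2^k)^2/\sigma_k^2\lesssim e(2^k)$. Insert this in \eqref{epochs}. For the two special cases, take $e(n)=\omega(1/n)$ and $e(n)=\max\{\omega(C\log n/n),n^{-2}\}$, respectively. Then use the monotonicity of $\omega$, and \eqref{rescale} with $m=\lceil C\log T\rceil$.

(b) Call epoch $k$ good if the conclusion of Theorem \ref{thm:unknown} holds for all its $r+1$ runs. It is bad with probability at most $C2^{-10k}$. Put $\varpi_k=\varpi(Ck2^{-k})$. In a good epoch, $\theta_0\in\Omega_k$, and $\operatorname{diam}\Omega_k\lesssim\varpi_k/\sigma_k$ by \eqref{recover}. If such an epoch makes no update, then $\sigma_k^2\lesssim\varpi_k$. So every good epoch satisfies
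\[
\sigma_{k+1}^2\le\sigma_k^2/16+C\varpi_k .
\]

Fix $k$, and let $j$ be the last bad epoch before $k$, with $j=0$ if there is none. Since $\sigma_{j+1}\ge4^{-j}\epsilon_0$, the inequality $\|\hat\theta_i-\theta_0\|\le2\cdot4^j\sigma_i$ holds for $i=j+1$. It persists up to $i=k$, because a good epoch either changes nothing or makes the error at most the new $\sigma$. Therefore
\[
\delta_k^2\lesssim16^j\sigma_k^2\lesssim256^j\Big(16^{-k}+\sum_{i<k}16^{i-k}\varpi_i\Big).
\]
Finally, $\E\,256^j\lesssim\sum_{i\ge0}2^{8i-10i}\lesssim1$. Thus \eqref{epochs} gives $\Reg_T\lesssim1+\sum_{2^i\le T}2^i\varpi_i$, and the claim follows from the monotonicity of $\varpi$.
\end{proof}

For a known law, the stabilizing ball need not be given. A high probability guarantee such as that of \cite{source} is not enough here, since the expected cost of failure must also be bounded. Appendix \ref{app:stab} proves the following result.

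\begin{prop}[Cost of stabilization]\label{prop:stab}
Let $\Theta$ be any compact set of stabilizable parameters. There are finitely many stabilizing balls and a constant $\kappa$ such that $\Reg^\star(T)\le\Gamma(T)+C\log T$ for $T\ge2$. Here $\Gamma(T)$ is the worst regret of Algorithm \ref{algo} over these balls and over initial states of norm at most $\kappa$. The constant $C$ does not depend on the estimator used.
\end{prop}

\section{Optimality}\label{sec:opt}
Let $\Theta$ be a compact set of stabilizable parameters with nonempty interior. Choose a closed ball $\Theta_1$ in its interior on which $A$ is invertible. Fix a policy, which may know $\mu$ and $T$, and define
\[
\ell_t(\theta)=\E_\theta\|u(t)-L(\theta)x(t)\|^2,\qquad\ell_t=\frac1{\vol(\Theta_1)}\int_\Theta\ell_t(\theta)\,d\theta,\qquad\Lambda=\sum_{t<T}\ell_t .
\]
By \eqref{regret}, $\Lambda\lesssim\sup_\theta\Reg_T$, and we may assume that $\Lambda<\infty$. Let $\bar\E$ denote expectation when $\theta$ is uniform on $\Theta_1$. Let $\xi_t$ be the first coordinate of $u(t)-L(\theta)x(t)$, so that $\bar\E\,\xi_t^2\le\ell_t$.

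The next lemma uses perturbations that are invisible under the optimal feedback, as in \cite{polderman,simchowitz}. Its vector $a$ may be chosen separately for each $t$, while the prior stays fixed.

\begin{lem}[Loss at a single time]\label{lem:single}
There is $c_1\in(0,1)$ such that, for all $t\ge1$ and $a\in\R^p$ with $\|a\|\le c_1$,
\[
\sum_{j<t}\bar\E\,h^2(\xi_ja)\le c_1\quad\Longrightarrow\quad\ell_t\ge c_1\|a\|^2 .
\]
\end{lem}
\begin{proof}[\bf Proof of Lemma \ref{lem:single}]
Let $e_1$ be the first basis vector of $\R^r$. For $\theta\in\Theta_1$, put $\tilde\theta=\theta+ae_1'[-L(\theta),I_r]$. For small $a$, the map $\theta\mapsto\tilde\theta$ is injective from $\Theta_1$ into $\Theta$, with Jacobian at least $1/2$. So the average of $\ell_t(\theta)+\ell_t(\tilde\theta)$ over $\Theta_1$ is at most $3\ell_t$.

Differentiate \eqref{riccati} in the direction $\tilde\theta-\theta$, for which $\dot A+\dot BL=0$. The first equation gives $\dot K=D'\dot KD$, so $\dot K=0$. The second gives $(R+B'KB)\dot L=-e_1a'KD$. The matrix $D$ is invertible, since $A=(I+BR^{-1}B'K)D$. Hence $G=L(\tilde\theta)-L(\theta)$ satisfies $\|G\|\ge c\|a\|$ for small $a$, uniformly on $\Theta_1$.

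By the Paley--Zygmund inequality, there is $c_0>0$ such that $\PP(|z'w-b|\ge c_0)\ge c_0$ for all unit vectors $z$ and all $b\in\R$. Conditioning on the past gives $\PP_\theta(\|Gx(t)\|\ge c_0\|G\|)\ge c_0$.

Given the same history, the means of $x(j+1)$ under $\tilde\theta$ and $\theta$ differ by $\xi_ja$. By the hypothesis, $\sum_{j<t}\E_\theta h^2(\xi_ja)\le2c_1$ on at least half of $\Theta_1$. For these $\theta$ and small $c_1$, Lemma \ref{lem:tv} bounds the total variation distance up to time $t$ by $c_0/2$. Then
\[
\ell_t(\theta)+\ell_t(\tilde\theta)\ge\tfrac12\int\|Gx(t)\|^2\min(d\PP_\theta,d\PP_{\tilde\theta})\ge\tfrac14c_0^3\|G\|^2 .
\]
Averaging over $\Theta_1$, and decreasing $c_1$ if necessary, completes the proof.
\end{proof}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $\Theta$ be as above, and let $T\ge2$. For every law satisfying Assumption \ref{noise}, $1+\Reg^\star(T)\gtrsim\max_{n\le T}n\,\omega(1/n)$. If $\mu$ has decay order $1$, then $\Reg^\star(T)\gtrsim W(T)$.
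\end{thm}
\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Fix $n\le T$ and put $m=\lfloor c_1n/4\rfloor<T$. If $m=0$, then $n\,\omega(1/n)\lesssim1$. Otherwise, take $v$ with $\bar h^2(v)\le1/n$ and $\|v\|\ge\omega(1/n)/2$. If $\lambda^2\le c_1n/(4+4\Lambda)$ and $t\le m$, then \eqref{shift} gives
\[
\sum_{j<t}\bar\E\,h^2(\xi_j\lambda v)\le\frac2n(m+\lambda^2\Lambda)\le c_1 .
\]
Take the largest such $\lambda$ with $\lambda\|v\|\le c_1$. Summing Lemma \ref{lem:single} over $1\le t\le m$ yields
\[
\Lambda\gtrsim\min\big\{n,\ n^2\omega(1/n)^2/(1+\Lambda)\big\}.
\]
This proves the first claim.

For the second claim, let $g$ range over the integer powers of two. Partition $\{1,\dots,T-1\}$ into the sets $I_g=\{t:\ g\le t\,\omega(1/t)<2g\}$. For a nonempty $I_g$, let $\tau=\min I_g$. Choose $v$ with $\bar h^2(v)\le1/\tau$ and $g/(2\tau)\le\|v\|\le1$. By \eqref{decay} with $s=1$ and by \eqref{shift}, there is a constant $b$ such that
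\[
h^2(\lambda v)\le b(|\lambda|+\lambda^2)/\tau\qquad\text{for all }\lambda\in\R .
\]
Fix $0<\kappa\le c_1$ with $2b\kappa+4b\kappa^2\le c_1$. For $t\in I_g$, put $a=\kappa\sqrt{g/t}\;v/\|v\|$ and $M_t=\sum_{j<t}\sqrt{\ell_j}$. Then $\|a\|\le c_1$, and
\[
\sum_{j<t}\bar\E\,h^2(\xi_ja)\le2b\kappa\,\frac{M_t}{\sqrt{gt}}+4b\kappa^2\,\frac{\tau\Lambda}{gt}.
\]
By Lemma \ref{lem:single}, each $t\in I_g$ satisfies at least one of
\[
\text{(i)}\ \ \frac gt\le\frac{\ell_t}{c_1\kappa^2},\qquad\text{(ii)}\ \ \frac gt<\Big(\frac{M_t}t\Big)^2,\qquad\text{(iii)}\ \ \tau\le t<\frac{\tau\Lambda}g .
\]

We now sum $\omega(1/t)<2g/t$ over all $g$ and $t$. Times of type (i) contribute $O(\Lambda)$. So do times of type (ii), by Hardy's inequality $\sum_{t<T}(M_t/t)^2\le4\Lambda$. Times of type (iii) contribute at most $2\sum_{g<\Lambda}g\,(1+\log(\Lambda/g))$, which is $O(\Lambda)$ because $g$ runs over powers of two. Thus $W(T)\le2W(T-1)\lesssim\Lambda$.
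\end{proof}

We can now state the main result.

\begin{thm}[Optimal regret]\label{thm:main}
Let $\Theta$ be a compact set of stabilizable parameters with nonempty interior, and let the known law $\mu$ satisfy Assumption \ref{noise}. For $T\ge2$, the following hold.
\begin{enumerate}
\item[(a)] If $\mu$ is log-concave, or more generally has decay order $1$, then
\[
\Reg^\star(T)\asymp\sum_{t=1}^T\omega(1/t).
\]
\item[(b)] If $\mu$ is H\"older, then $W(T)/\log T\lesssim1+\Reg^\star(T)\lesssim W(T)\log T$.
\item[(c)] If $\mathcal I(v)<\infty$ for some $v\ne0$, then $1+\Reg^\star(T)\asymp\sqrt T$. Otherwise, $\Reg^\star(T)=o(\sqrt T)$.
\end{enumerate}
\end{thm}
\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorem \ref{thm:lower}. For (a), use Proposition \ref{prop:logconcave}. For (b), use $W(T)\le(1+\log T)\max_{n\le T}n\,\omega(1/n)$. For (c), use Proposition \ref{prop:fisher}(c).

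The upper bounds follow from Theorem \ref{thm:upper}(a) and Proposition \ref{prop:stab}. In (a), the additional $\log T$ is absorbed, because decay order $1$ implies $\omega(1/t)\gtrsim1/t$. In (c), Proposition \ref{prop:fisher}(a) gives $O(\sqrt T)$. If the information is infinite in every direction, take $e(n)=\min\{1,\epsilon/\sqrt n+C_\epsilon/n\}$ with Proposition \ref{prop:fisher}(b). This gives $\Reg^\star(T)\lesssim\epsilon\sqrt T+(1+C_\epsilon)\log T$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{example}[Bounded noise]
Let $\mu$ be uniform on a convex body $\mathcal K$ with centroid zero, or a centered Gaussian law conditioned on a symmetric convex body $\mathcal K$. For $\|v\|\le1$, we have $h^2(v)\ge\frac12\mu(\mathcal K\setminus(\mathcal K+v))\gtrsim\|v\|$. The reverse bound follows from Proposition \ref{prop:logconcave}. Hence $\Reg^\star(T)\asymp\log T$.
\end{example}

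\begin{example}[Weibull noise]
Let the coordinates of $w(t)$ be independent copies of $Y-\E Y$, where $\PP(Y>y)=\exp(-y^\alpha)$. This is the model case of Assumption \ref{noise}. The density of $Y$ behaves like $y^{\alpha-1}$ at the origin. For one coordinate, split the Hellinger integral at twice the shift, and use the mean value theorem beyond that point. Since affinities multiply over coordinates, we obtain the following orders for small $v$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
 & $\alpha=1$ & $1<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\ \hline
$h^2(v)$ & $\|v\|$ & $\|v\|^\alpha$ & $\|v\|^2\log(1/\|v\|)$ & $\|v\|^2$\\
$\Reg^\star(T)$ & $\log T$ & $T^{1-1/\alpha}$ & $\sqrt{T/\log T}$ & $\sqrt T$
\end{tabular}
\end{center}
These laws are log-concave, so the last row follows from Theorem \ref{thm:main}(a). In the heavy-tailed case $\alpha<1$, we again have $h^2(v)\asymp\|v\|^\alpha$, so $\mu$ has decay order $\alpha$. Theorem \ref{thm:upper}(a) then gives \emph{bounded} regret on a stabilizing ball.
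\end{example}

Much of this gain is available without knowing the law.

\begin{cor}[Unknown noise law]\label{cor:unknown}
On a stabilizing ball and under Assumption \ref{noise}, version U of Algorithm \ref{algo} has the following properties for $T\ge2$.
\begin{enumerate}
\item[(a)] For every law, $\Reg_T\lesssim\sqrt{T\log T}$.
\item[(b)] If $w(t)$ is an invertible linear image of a vector with independent log-concave coordinates, then $\Reg_T\lesssim\Reg^\star(T)\log^2T$.
\item[(c)] If $\mu$ has an atom, then $\sup_T\Reg_T<\infty$, and almost surely $\hat\theta_k=\theta_0$ for all large $k$.
\end{enumerate}
\end{cor}
\begin{proof}[\bf Proof of Corollary \ref{cor:unknown}]
We bound $\varpi$ and apply Theorem \ref{thm:upper}(b). For $0<\|v\|\le1$, the quantity $2d(v)$ is at least the mass of any half-open slab of width $\|v\|$ normal to $v$. By Chebyshev's inequality, some such slab has mass at least $c\|v\|$. So $\varpi(\epsilon)\lesssim\sqrt\epsilon$, which gives (a).

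If $\mu$ has an atom of mass $m$, then $d(v)\ge m/2$ for all $v\ne0$. Thus $\varpi(\epsilon)=0$ for $\epsilon<m^2/4$, and $\Omega_k=\{\theta_0\}$ in every good epoch with $k$ large. With the Borel--Cantelli lemma, this gives (c).

For (b), we use the reverse data processing argument of \cite{pensia}, which was applied to location estimation in \cite{compton}. Let $f$ be the density of one independent coordinate, and $\tilde f$ its shift induced by $v$. By log-concavity, $\tilde f/f$ is monotone. So for $0<s<1$, the set $S_s=\{\tilde f<(1-s)^2f\}$ is a half-line, up to a set that is null for both densities. Writing $d=d(v)$, we get $s(\int_{S_s}f)^{1/2}\le d$. Therefore
\[
\int_{f>\tilde f}\Big(\sqrt f-\sqrt{\tilde f}\Big)^2=\int_0^12s\Big(\int_{S_s}f\Big)ds\le\int_0^12s\min(1,d^2/s^2)\,ds=d^2\log(e/d^2).
\]
The region $\tilde f>f$ is treated in the same way. Summing over coordinates gives $\bar h^2(v)=h^2(v)\le p\,d^2\log(e/d^2)$. Hence $\varpi(C\log t/t)\le\omega(\tilde C\log^2T/t)$ for $2\le t\le T$. Now apply \eqref{rescale} and Theorem \ref{thm:main}(a).
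\end{proof}

\section{Conclusion}
Square-root regret in adaptive LQ control is a consequence of finite Fisher information. For a known log-concave noise law, the minimax regret has the order of $\sum_{t\le T}\omega(1/t)$, which ranges from $\log T$ to $\sqrt T$. After localization to a stabilizing ball, one policy attains nearly optimal regret for all laws with independent log-concave components, and bounded regret for all laws with an atom.

Several questions remain open. A logarithmic gap is left for general H\"older densities, and we have no matching rate formula for arbitrary singular laws. The price of not knowing a general multivariate law is undetermined. Our constants are not explicit, and we make no claim of computational efficiency. Finally, the faster rates rely on exact observation of the state, and it would be useful to know over what horizons they survive small measurement errors.

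\appendices
\section{Proofs of Lemma \ref{lem:tv} and Remark \ref{rem:terminal}}\label{app:aux}
\begin{proof}[\bf Proof of Lemma \ref{lem:tv}]
Let $m$ be the expectation in the statement. We may assume that $m<1$. Fix $\epsilon\in(0,1)$. Let $P_1$ follow the kernel of $\tilde P$ at step $t$ if $\sum_{j\le t}h^2(v(j))\le\epsilon$, and the kernel of $P$ otherwise.

Let $a_t$ be the affinity between the kernels of $P$ and $P_1$ at step $t$. On every path, $\prod_ta_t\ge1-\epsilon$. The affinity of $P$ and $P_1$ is the expectation of $\prod_ta_t$ under the law whose kernels are the normalized geometric means of the two kernels. So $\TV(P,P_1)\le\sqrt{2\epsilon}$.

The laws $P_1$ and $\tilde P$ agree on the event $\sum_{t<n}h^2(v(t))\le\epsilon$. Its complement has $P_1$-probability at most $m/\epsilon+\sqrt{2\epsilon}$. Hence $\TV(P,\tilde P)\le m/\epsilon+2\sqrt{2\epsilon}$, and we let $\epsilon\downarrow m^{2/3}$.
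\end{proof}

\begin{proof}[\bf Proof of Remark \ref{rem:terminal}]
The upper bound is immediate. Let $K_j$ be the optimal cost matrix for $j$ steps without terminal cost. If $K_j\succeq(1-\epsilon)K$, then one step of dynamic programming gives $K_{j+1}\succeq(1-\epsilon)K+\epsilon Q$. Since $Q\succeq cK$, it follows that $K-K_j\preceq(1-c)^jK$.

Put $m=\lfloor T/2\rfloor$. The expected cost of the last $T-m$ steps is at least $\E\,x(m)'K_{T-m}x(m)+\sum_{j<T-m}\tr(K_j\Sigma)$. Hence
\[
\tilde\Reg_T\ge\Reg_m-C(1-c)^{T-m}\,\E\|x(m)\|^2-C .
\]
Writing the dynamics as $x(t+1)=Dx(t)+B(u(t)-Lx(t))+w(t+1)$ shows that $\E\|x(m)\|^2\lesssim1+\Reg_m$. This proves the lower bound for all large $T$. For bounded $T$, the regret comparison is needed only up to constant factors, and $\Reg_m\lesssim1+\tilde\Reg_T+CT$ holds because $Q,R\succ0$. The factor $\frac12$ in the remark is thus to be read for large $T$.
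\end{proof}

\section{Proof of Proposition \ref{prop:fisher}}\label{app:fisher}
\begin{proof}
We repeatedly use Burkholder's inequality: a sum of $n$ martingale differences bounded in $L^m$, $m\ge2$, has $L^m$ norm $O(\sqrt n)$.

(a) Let $V=\sum_{t<n}x(t)x(t)'$. Expanding $x(t)=Dx(t-1)+w(t)$ shows that $V$ dominates $(n-1)\Sigma$ plus such a martingale. So the event $\mathcal G=\{V\succeq cnI\}$ fails with probability $O(n^{-2})$. Outside $\mathcal G$, we set all estimates to zero. On $\mathcal G$, let $\tilde D$ be the least-squares estimate. Then $\Delta=D-\tilde D=-\sum_tw(t+1)x(t)'V^{-1}$, restricted to $\mathcal G$, has all its $L^m$ norms of order $n^{-1/2}$.

(b) The set $\{\E\nabla\varphi(w):\varphi\in C_c^\infty,\ \E\varphi(w)^2\le1\}$ is convex and symmetric. By hypothesis it lies in no half-space, so it is all of $\R^p$. Scaling and centering $p$ such functions gives $\psi:\R^p\to\R^p$, bounded together with its derivatives, such that
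\[
\E\,\psi(w)=0,\qquad\E\,\nabla\psi(w)=I,\qquad\E\|\psi(w)\|^2\le\epsilon^2 .
\]
Here $\nabla\psi$ is the Jacobian. On $\mathcal G$, put $\hat D_n=\tilde D+\sum_t\psi\big(x(t+1)-\tilde Dx(t)\big)x(t)'V^{-1}$. The argument of $\psi$ is $w(t+1)+\Delta x(t)$, so Taylor's formula gives
\[
(\hat D_n-D)V=\sum_t\psi(w(t+1))x(t)'+\sum_t\big(\nabla\psi(w(t+1))-I\big)\Delta\,x(t)x(t)'+O_\epsilon\Big(\|\Delta\|^2\sum_t\|x(t)\|^3\Big).
\]
The first sum has $L^2$ norm at most $C\epsilon\sqrt n$. Each entry of the second is a combination of martingales whose coefficients are entries of $\Delta$. By H\"older's inequality, the last two terms have $L^2$ norm at most $C_\epsilon$ on $\mathcal G$. Since $\|V^{-1}\|\lesssim1/n$ there, (b) follows.

(c) Every test function satisfies $|\E\,v'\nabla\varphi(w)|\le(\mathcal I(v)\,\E\varphi(w)^2)^{1/2}$. Averaging over translates of $\varphi$ shows that the same inequality holds for the convolution of $\mu$ with $\mathcal N(0,\eta^2I)$. This law has a smooth positive density $f_\eta$, and duality gives $\int(v'\nabla f_\eta)^2/f_\eta\le\mathcal I(v)$. Hence
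\[
\tfrac12\int\Big(\sqrt{f_\eta(y-\lambda v)}-\sqrt{f_\eta(y)}\Big)^2dy\le\lambda^2\mathcal I(v)/8 .
\]
The Hellinger distance is lower semicontinuous under weak convergence. Letting $\eta\to0$ gives $\bar h^2(\lambda v)\le\lambda^2\mathcal I(v)/8$, which proves (c).
\end{proof}

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}
\begin{proof}
By Lemma \ref{lem:ball} and compactness, there are stabilizing balls $\Theta^{(1)},\dots,\Theta^{(N)}$, with centers $\theta^{(j)}$ and radii $\epsilon_j$, such that the concentric balls of radii $\epsilon_j/3$ cover $\Theta$. Choose $m\ge2$ such that $\|\theta[L(\theta^{(j)})]^m\|\le1/4$ for all $j$ and all $\theta\in\Theta^{(j)}$.

\emph{A safe rule.} We use cyclic switching, in the spirit of \cite{fu}. During a block of $m$ steps, apply $u(t)=L(\theta^{(j)})x(t)+\eta(t)$, where the $\eta(t)$ are independent and uniform on $\{\pm1\}^r$. Keep $j$ if the block ends with at most half of its initial state norm. Otherwise, advance $j$ cyclically.

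Let $y_b$ be the state norm at the start of block $b$, and let $\vartheta_b$ be the sum of $1+\|w(t)\|$ over the block. A block without a switch has $y_{b+1}\le y_b/2$, and every block has $y_{b+1}\le C(y_b+\vartheta_b)$. If the rule leaves an index $j$ with $\theta_0\in\Theta^{(j)}$, then $y_b/2<y_{b+1}\le y_b/4+C\vartheta_b$, so $y_{b+1}\le2C\vartheta_b$. Since the last such block, or since the start if there is none, fewer than $N$ switches have occurred. Hence, when the rule is started at time $s$, there is $\varrho<1$ such that
\[
\|x(t)\|\le Y(t):=C\Big(\varrho^{t-s}\|x(s)\|+\sum_{s<i\le t}\varrho^{t-i}(1+\|w(i)\|)\Big).
\]
There is a constant $\kappa$ such that $Y(t)^2$ has conditional drift at most $-c(1+Y(t)^2)$ whenever $Y(t)>\kappa$. So the rule reaches $\{\|x\|\le\kappa\}$ at expected cost $O(1+\|x(s)\|^2)$. This also bounds the regret, since the summands in \eqref{regret} are $O(\|x(t)\|^2+\|u(t)\|^2)$.

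\emph{Localization.} First use the safe rule to reach $\{\|x\|\le\kappa\}$. A round then runs the rule for $n_0$ steps, computes the least-squares estimate of $\theta_0$ from these steps, and returns to $\{\|x\|\le\kappa\}$. Its expected cost is $O(1)$.

Let $z(t)=[x(t)',u(t)']'$. Except at the first step of a block, the feedback used at time $t$ is known at time $t-1$. At those times, the conditional second moment of $z(t)$ is at least $cI$. As in Appendix \ref{app:fisher}, $\sum z(t)z(t)'\succeq cn_0I$ with probability tending to one as $n_0$ grows, and $\sum w(t+1)z(t)'$ has $L^2$ norm $O(\sqrt{n_0})$. For a large constant $n_0$, each estimate is therefore within $\min_j\epsilon_j/3$ of $\theta_0$, with conditional probability at least $3/4$.

Perform $\lceil C\log T\rceil$ rounds. By Azuma's inequality, more than half of the estimates have this accuracy, except with probability $T^{-3}$. Select an index $j$ such that more than half of the estimates are within $2\epsilon_j/3$ of $\theta^{(j)}$, or $j=1$ if there is none. If the majority is accurate, then such an index exists, and every such index has $\theta_0\in\Theta^{(j)}$. The expected cost so far is $O(\log T)$.

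\emph{Regulation.} Run Algorithm \ref{algo} on $\Theta^{(j)}$, and return permanently to the safe rule if $\|x(t)\|>T$. After a return from state $x$, the remaining expected cost is $O(T+\|x\|^2)$.

If $\theta_0\notin\Theta^{(j)}$, the feedbacks are still bounded, so the conditional regret is $O(T^3)$. This case contributes $O(1)$. If $\theta_0\in\Theta^{(j)}$, the regret before the return is at most $\Gamma(T)$. The return adds at most
\[
C\sum_{t\le T}\E\big[\|x(t)\|^2\,\mathbf 1\{\|x(t)\|>T\}\big]=O(1),
\]
where $x(t)$ is the uninterrupted trajectory of Algorithm \ref{algo}, whose fourth moments are bounded by \eqref{moments}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{source} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite time adaptive stabilization of LQ systems,'' arXiv preprint, 2018. Published as ``Finite-time adaptive stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, pp. 3498--3505, 2019.
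\bibitem{abbasi} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. COLT}, 2011.
\bibitem{regulators} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear-quadratic regulators,'' \emph{Automatica}, vol.~117, 2020.
\bibitem{mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{simchowitz} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. ICML}, 2020.
\bibitem{cassel} A.~Cassel, A.~Cohen, and T.~Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{Proc. ICML}, 2020.
\bibitem{ziemann} I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{liu} Z.~Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.
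\bibitem{vignola} L.~Vignola, M.~Zeilinger, and B.~D. Lee, ``Polylogarithmic regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.
\bibitem{ibragimov} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' in \emph{Proc. ICML}, 2024.
\bibitem{zeng} X.~Zeng, J.~Yu, and N.~Ozay, ``System identification under bounded noise: Optimal rates beyond least squares,'' arXiv preprint, 2025.
\bibitem{donoho} D.~L. Donoho and R.~C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, 1991.
\bibitem{prekopa} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{jacod} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd~ed. Springer, 2003.
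\bibitem{huber} P.~J. Huber, \emph{Robust Statistics}. Wiley, 1981.
\bibitem{stone} C.~J. Stone, ``Adaptive maximum likelihood estimators of a location parameter,'' \emph{Ann. Statist.}, vol.~3, 1975.
\bibitem{boucheron} S.~Boucheron, O.~Bousquet, and G.~Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, vol.~9, 2005.
\bibitem{polderman} J.~W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Syst. Control Lett.}, vol.~8, 1986.
\bibitem{pensia} A.~Pensia, V.~Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{compton} S.~Compton and G.~Valiant, ``Attainability of two-point testing rates for finite-sample location estimation,'' arXiv preprint, 2025.
\bibitem{fu} M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.
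\end{thebibliography}
\end{document}
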